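# When Do Hellinger Importance Weights Create Mass?

Claude

*Autonomous unpublished manuscript*

## Abstract

HellingerIEP estimates importance weights by minimizing $\mathbb E_S[g]+\mathbb E_T[1/g]$ over nonnegative kernel mixtures and returning $g^2$. Nothing constrains the total mass of these weights. We ask for which kernels it is always at most one. For every other kernel, an $\varepsilon$-fraction of contamination can capture more than an $\varepsilon$-fraction of the normalized weight. The answer depends on the dimension. For $d\ge2$, every continuous, integrable, translation-invariant positive definite kernel can create mass. For $d=1$, a Fourier criterion characterizes the kernels that cannot. They include the Laplace, Cauchy and hyperbolic secant kernels, and those of finite variance have kurtosis at least five, with equality only for the hyperbolic secant. For Gaussian kernels of small bandwidth, the mass of a contaminating point is multiplied by $2^{-d/2}$, the most favorable factor possible. Spreading the same contamination over the vertices of a small cube changes the factor to $(e/2)^{d/2}$. Replacing sums of kernels by maxima of Laplace kernels removes amplification in every dimension and gives a target-risk bound under arbitrary contamination.

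## 1 Introduction

Importance weighting lets a labeled source sample stand in for an unlabeled target population (Shimodaira, 2000). Suppose that a tenth of the target records come from a faulty sensor. A robust procedure might give the faulty readings much less than a tenth of the weight. At the least, one would expect it not to give them more.

To make this precise, let $P_S$ and $P_T$ be the source and target covariate laws, and let $r=dP_T/dP_S$. Under covariate shift, the target risk is the source risk weighted by $r$. The HellingerIEP method of Song, Kepplinger & Vidyashankar (2026) estimates $r$ by $g^2$, where $g$ is a nonnegative kernel mixture fitted to the criterion

$$J(g)=\mathbb E_{P_S}[g(X)]+\mathbb E_{P_T}[1/g(X)].\tag{1}$$

The true ratio has source mean one. KLIEP imposes this as a constraint (Sugiyama et al., 2007), but HellingerIEP does not. It is therefore free to discard part of the target mass, and possibly also to create mass.

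Earlier work does not say which of these happens. The criterion (1) comes from the variational form of $f$-divergences (Nguyen et al., 2010), and Awaya et al. (2025) use it with tree ensembles. Ruderman et al. (2012) and Birrell et al. (2020) tighten such variational forms by enforcing normalization or by optimizing over transformations of the discriminator. Robust ratio estimators rely on trimming (Liu et al., 2017) or on a weight function that suppresses outliers (Nagumo & Fujisawa, 2024; 2025). The closest analysis is that of Song et al., who derive the effect of infinitesimal contamination for a fixed dictionary. Their experiments show stability under central spikes and sensitivity in regions where $r$ is small.

We study the population criterion at finite contamination levels. We first characterize the convex cones that never create mass. We then prove our main result, that no translation-invariant kernel generates such a cone when $d\ge2$, and we settle the case $d=1$. Finally, we compute exact attenuation and amplification factors for Gaussian kernels, and give a class that attenuates without amplifying.

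## 2 Nonamplifying Hellinger Models

Let $\mathcal X\subseteq\mathbb R^d$ be closed. A *model* is a closed convex cone $\mathcal G$ of nonnegative functions in $C_0(\mathcal X)$, with the supremum norm. We set $1/0=+\infty$.

**Definition 2.1.** A model is *nonamplifying* if, for all probability measures $P_S,P_T$, every minimizer $g$ of $J$ over $\mathcal G$ with $J(g)<\infty$ satisfies $\mathbb E_{P_S}[g^2]\le1$. Otherwise it is *amplifying*.

This property can be read off from the cone. For $t\ge0$, put

$$\phi_t(g)=\frac{g}{1+tg}.$$

**Proposition 2.1.** *A model $\mathcal G$ is nonamplifying if and only if $\phi_t(\mathcal G)\subseteq\mathcal G$ for all $t\ge0$. If it is amplifying, there are $\theta>1$ and a pair $(P_S,P_T)$ with bounded density ratio such that $J$ attains its minimum and every minimizing sequence satisfies $\liminf_n\mathbb E_{P_S}[g_n^2]\ge\theta$.*

Appendix A contains the proof. Since $1/\phi_t(g)=1/g+t$, sufficiency is a one-sided form of the known link between discriminator intercepts and normalization. The converse is what makes impossibility results available.

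**Remark 2.1** (Approximate fits). The statement about minimizing sequences covers finite dictionaries, ridge penalties and empirical fits, whenever their population criterion tends to the minimum over $\mathcal G$.

### 2.1 Connection to Contamination

**Assumption 2.1.** *The kernel $K$ is a continuous probability density on $\mathbb R^d$ and is positive definite.*

Thus $K$ is even, belongs to $C_0(\mathbb R^d)$, and has a nonnegative integrable Fourier transform $\widehat K(\xi)=\int K(x)e^{-i\xi\cdot x}dx$. Gaussian, Laplace, Matérn and Wendland kernels qualify, as do their tensor products.

Let $\mathcal G_K$ be the uniform closure of the finite sums $\sum_m\beta_mK(\cdot-c_m)$ with $\beta_m\ge0$ and $c_m\in\mathbb R^d$. We call $K$ amplifying or nonamplifying according to $\mathcal G_K$. Under contamination, the fit uses (1) with $P_T$ replaced by

$$(1-\varepsilon)P_T+\varepsilon Q,\qquad 0<\varepsilon<1.\tag{2}$$

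Normalizing the weights afterwards does not undo amplification.

**Corollary 2.1.** *Let $K$ satisfy Assumption 2.1 and be amplifying. There are $\theta>1$, a law $Q$, pairs $(P_{S,n},P_{T,n})$ with $\sqrt{r_n}\in\mathcal G_K$, and sets $A_n$ with $P_{T,n}(A_n)\to0$, such that the following holds for every $\varepsilon\in(0,1)$. If $g_n$ minimizes the contaminated criterion up to $o(1)$, then*

$$\liminf_{n}\frac{\int_{A_n}g_n^2\,dP_{S,n}}{\int g_n^2\,dP_{S,n}}\ \ge\ \frac{\varepsilon\theta}{1-\varepsilon+\varepsilon\theta}\ >\ \varepsilon .$$

See Appendix B for the proof. KLIEP over a convex class containing $r$ cannot behave in this way. Its solution $w$ satisfies $(1-\varepsilon)\mathbb E_{P_T}[r/w]\le1$ by the first-order condition. Cauchy–Schwarz then gives $\int_Bw\,dP_S\ge(1-\varepsilon)P_T(B)^2$ for every set $B$. This reflects the known robustness of likelihood methods on convex models (Baraud & Birgé, 2018).

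## 3 Theoretical Results

Our main result is that, outside dimension one, no choice of kernel avoids Corollary 2.1.

**Theorem 3.1** (Impossibility). *If $d\ge2$, every kernel satisfying Assumption 2.1 is amplifying.*

The proof, in Appendix C, needs no radial symmetry, smoothness or moments.

Potential theory suggests the threshold. Excessive functions of a Markov process are stable under increasing concave maps, including $\phi_t$; see Dellacherie et al. (2009) for related results on matrices. A symmetric Lévy process can have a bounded resolvent density only when $d=1$. This observation does not prove the theorem, because stability under the maps $\phi_t$ alone is weaker. As we show next, it holds for some analytic kernels, which are not resolvents.

Let $\mathcal B$ be the space of functions $q(x)=\int e^{i\xi\cdot x}\mu_q(d\xi)$, where $\mu_q$ is a finite complex measure, with norm $\|q\|=|\mu_q|(\mathbb R^d)$. When $\widehat K>0$, define

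$$C(\xi,\eta)=\frac{\widehat K(\xi)\widehat K(\eta)}{\widehat K(\xi+\eta)}.$$

We say that $K$ satisfies *condition* (F) if $\widehat K>0$, $C$ is bounded, and

$$\iint C(\xi,\eta)\,\mu_q(d\xi)\,\mu_q(d\eta)\le0\quad\text{for all }q\in\mathcal B\text{ with }q\ge0,\ q(0)=0.\tag{3}$$

**Theorem 3.2** (Dimension one). *Let $d=1$ and let Assumption 2.1 hold.*

*(a) The kernel $K$ is nonamplifying if and only if it satisfies* (F).

*(b) If $K$ is nonamplifying and has variance $s^2<\infty$, then*

$$\widehat K(\omega)\ge\operatorname{sech}(s\omega)\ \text{ for all }\omega,\qquad\int x^4K(x)\,dx\ge5s^4.$$

*The second inequality is an equality if and only if $K(x)=(2s)^{-1}\operatorname{sech}(\pi x/2s)$. This kernel is nonamplifying.*

The proof is in Appendix D. At a given variance, the hyperbolic secant is thus the nonamplifying kernel that smooths most, at every frequency.

We next measure the size of the effect for Gaussian kernels. Let $\gamma$ be the standard normal density on $\mathbb R^d$. To allow unbounded ratios, let $\mathcal M_h$ consist of all everywhere finite functions $\int\gamma((\cdot-c)/h)\,\beta(dc)$, where $\beta$ is a nonzero positive measure.

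**Theorem 3.3** (Attenuation and amplification). *Suppose that $P_S$ has a bounded, continuous, positive density and that $\sqrt r\in\mathcal M_{h_0}$. Fix $\varepsilon\in(0,1)$, $z\in\mathbb R^d$, and a random vector $Y$ taking finitely many values. For $h\le h_0$, let $Q$ in (2) be the law of $z+hY$.*

*Then the contaminated criterion has a minimizer $g_h$ over $\mathcal M_h$. Every sequence $h\to0$ has a subsequence along which*

$$g_h^2P_S\longrightarrow(1-\varepsilon)P_T+\varepsilon\theta\,\delta_z\quad\text{vaguely},\qquad 2^{-d/2}\le\theta\le e^{d/2}.$$

*Moreover, $\theta=2^{-d/2}$ if and only if $Y$ is constant, and $\theta=(e/2)^{d/2}$ if $Y$ is uniform on $\{-1,1\}^d$.*

The proof is in Appendix E. Both contaminations converge to the same point mass, yet the weights they receive differ by the factor $e^{d/2}$. Neither factor depends on $z$, so amplification also occurs where $r$ is large.

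Attenuation can be kept without amplification by leaving the class of kernel sums. For compact $\mathcal X$, let

$$\mathcal L_h=\{g\ge0:\ g(x)\ge e^{-|x-c|/h}g(c)\ \text{ for all }x,c\in\mathcal X\}.$$

Each member is a maximum of Laplace kernels, since $g(x)=\max_c g(c)e^{-|x-c|/h}$. The constraints are linear, so fitting remains a convex problem.

**Proposition 3.1** (Maxima of kernels). *Let $\mathcal X$ be compact and $\sqrt r\in\mathcal L_h$. For every $Q$ and $\varepsilon\in(0,1)$, the contaminated criterion has a minimizer $g$ over $\mathcal L_h$, and*

$$g^2P_S=(1-\varepsilon)P_T+\varepsilon Q',\qquad Q'\ge0,\quad\theta:=Q'(\mathcal X)\le1.$$

*For a loss in $[0,1]$, a minimizer of the $g^2$-weighted source risk over any predictor class has excess target risk at most $\varepsilon\theta/(1-\varepsilon)$.*

*Suppose also that $Q=\delta_z$ with $z$ interior to $\mathcal X$, and that $P_S$ has a bounded density that is continuous and positive at $z$. Then $\theta\to2^{-d}$ as $h\to0$.*

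Appendix F gives the proof.

## 4 Examples

**Kernels on the line.** Let $q\in\mathcal B$ be real, and write $B(q)$ for the integral in (3). For each of the following kernels, $C$ is bounded and the formula for $B(q)$ gives (F).

- *Hyperbolic secant*, $\widehat K=\operatorname{sech}\xi$. Here $C=1+\tanh\xi\tanh\eta$, so
$$B(q)=q(0)^2-\Big|\int\tanh\xi\,\mu_q(d\xi)\Big|^2.$$
- *Laplace*, $\widehat K=(1+\xi^2)^{-1}$. With $g=K*q$ we have $q=g-g''$, so
$$B(q)=\big(g^2-(g^2)''\big)(0)=2g(0)q(0)-g(0)^2-g'(0)^2.$$
- *Cauchy*, $\widehat K=e^{-|\xi|}$. Here $C=1$ if $\xi\eta\ge0$, and $C=e^{-2\min(|\xi|,|\eta|)}$ otherwise, so
$$B(q)=q(0)^2-4\int_0^\infty e^{-2u}\,|\mu_q((u,\infty))|^2\,du.$$

The first two cases reflect classical closure properties of positive-real functions and of excessive functions, respectively.

In the other direction, the Gaussian kernel has kurtosis $3$, and the Matérn kernel of smoothness $\nu$ has kurtosis $3+6/(2\nu+1)$. By Theorem 3.2(b), the Gaussian kernel and all Matérn kernels with $\nu\ge1$ amplify already on the line.

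**Gaussian shift.** Song et al. use $P_S=\mathcal N(0,I_d)$ and $P_T=\mathcal N(e_1,I_d)$, with 30% contamination at $e_1$. Here $\sqrt r=e^{x_1/2-1/4}$ belongs to every $\mathcal M_h$, so Theorem 3.3 applies. Table 1 gives the share of the limit measure that sits at the contamination point. The point spike is the most favorable contamination in that theorem.

*Table 1: The share $\varepsilon\theta/(1-\varepsilon+\varepsilon\theta)$ at $\varepsilon=0.3$, computed from Theorem 3.3.*

| Contamination | $d=1$ | $d=5$ | $d=10$ | $d=19$ |
|---|---|---|---|---|
| Single point | 0.233 | 0.070 | 0.013 | 0.0006 |
| Vertices of a small cube | 0.333 | 0.480 | 0.665 | 0.888 |

## 5 Discussion and Conclusion

Whether the Hellinger criterion can create mass is decided by one closure property of the model. Some kernel cones have this property on the line, and none has it in higher dimensions. For Gaussian kernels, both the attenuation of a spike and the amplification of a small cube are exponential in the dimension. Maxima of Laplace kernels keep the first effect and exclude the second.

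The results have limits. They concern population criteria with freely placed centers, and they give no sampling rates or analysis of cross-validation. Theorem 3.1 gives no uniform lower bound on the amplification and does not cover nonintegrable kernels. The cube uses $2^d$ points, so it represents a sample that is large relative to the dimension. The largest factor in Theorem 3.3 lies between $(e/2)^{d/2}$ and $e^{d/2}$, and we have not determined it.

## A Proof of Proposition 2.1

Suppose that $\mathcal G$ is invariant under the maps $\phi_t$, and let $g$ be a minimizer. Then

$$0\le J(\phi_t(g))-J(g)=t\Big(1-\mathbb E_{P_S}\Big[\frac{g^2}{1+tg}\Big]\Big).$$

Dividing by $t$ and letting $t\downarrow0$ gives $\mathbb E_{P_S}[g^2]\le1$.

For the converse we use the flow-invariance theorem (Martin, 1973). Let $v$ be a locally Lipschitz vector field on a Banach space, and let $D$ be closed. If $\operatorname{dist}(x+tv(x),D)=o(t)$ as $t\downarrow0$ for every $x\in D$, then solutions of $\dot x=v(x)$ starting in $D$ remain in $D$.

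The flow of $v(g)=-g^2$ is $\phi_t$. By convexity, the distance condition holds at $g$ whenever $-g^2\in\overline{\mathcal G-\mathbb R_+g}$. If $\mathcal G$ is not invariant, this inclusion therefore fails for some $g\in\mathcal G$. Hahn–Banach separation gives a finite signed measure $\sigma$ with

$$\int f\,d\sigma\ge0\quad(f\in\mathcal G),\qquad\int g\,d\sigma=0,\qquad\int g^2d\sigma>0.$$

Put $P'=2|\sigma|$, $\nu=P'-\sigma$ and $T'=g^2\nu$. Let $J'$ be the criterion for $(P',T')$. For $f\in\mathcal G$, with $0/0=0$,

$$J'(f)-J'(g)=\int f\,d\sigma+\int\frac{(f-g)^2}{f}\,d\nu .$$

Hence $g$ is a minimizer. Since $P'/2\le\nu\le3P'/2$, the ratio $dT'/dP'$ is bounded, and every minimizing sequence converges to $g$ in $P'$-measure.

Let $\alpha$ and $\tau$ be the masses of $P'$ and $T'$. Normalizing these measures multiplies minimizers and minimizing sequences by $\sqrt{\alpha/\tau}$. The fitted weights then have mass

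$$\theta=\tau^{-1}\int g^2dP'=1+\tau^{-1}\int g^2d\sigma>1.$$

Fatou's lemma gives the claim about minimizing sequences. ∎

## B Proof of Corollary 2.1

Let $(P,Q)$ and $\theta$ be the pair and constant from Proposition 2.1, and let $g_*$ be the minimizer. Choose points $x_n\to\infty$ that are not atoms of $P$, and set

$$K_n=K(\cdot-x_n),\quad P_{S,n}=\tfrac12(P+\delta_{x_n}),\quad P_{T,n}\propto K_n^2P_{S,n},\quad A_n=\mathbb R^d\setminus\{x_n\}.$$

Since $\int K_n\,dP\to0$, we have $P_{T,n}(A_n)\to0$. The contaminated criterion is at least

$$\Big[\frac{g(x_n)}2+\frac{(1-\varepsilon)P_{T,n}(\{x_n\})}{g(x_n)}\Big]+\Big[\frac12\mathbb E_P[g]+\varepsilon\,\mathbb E_Q[1/g]\Big].$$

At $g=\sqrt{2(1-\varepsilon)}\,K_n/K(0)+\sqrt{2\varepsilon}\,g_*$, the criterion is at most the sum of the minima of the two brackets, plus $o(1)$. Thus $g_n$ minimizes each bracket up to $o(1)$.

The first bracket gives $g_n(x_n)^2/2\to1-\varepsilon$. The second shows that $g_n/\sqrt{2\varepsilon}$ is a minimizing sequence for $(P,Q)$, so $\liminf\frac12\mathbb E_P[g_n^2]\ge\varepsilon\theta$. ∎

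## C Proof of Theorem 3.1

Throughout this section, $K$ satisfies Assumption 2.1 and is nonamplifying. We show that, when $d\ge2$, the increments of $\log\widehat K$ are too small for $\widehat K$ to be integrable. The first three lemmas hold in every dimension.

### C.1 Auxiliary Lemmas

A measure is *translation bounded* if its masses on unit balls are uniformly bounded.

**Lemma C.1.** *Let $g=K*q$, where $q$ is a finite positive measure or a bounded nonnegative function. Then $\phi_t(g)=K*\beta_t$ almost everywhere, for a translation-bounded measure $\beta_t\ge0$. In the first case, the mass of $\beta_t$ is at most that of $q$, and equality holds everywhere.*

*Proof.* Suppose that $f_n=K*\beta_n$ almost everywhere, with $\beta_n\ge0$, and that $f_n\to f$ pointwise and boundedly. As $K$ is bounded below near the origin, the $\beta_n$ are uniformly translation bounded. Pass to a vague limit $\beta$. For $\varphi\in C_c$, the functions $\varphi*\beta_n$ converge pointwise and boundedly to $\varphi*\beta$. Hence $\varphi*f=\varphi*K*\beta$, and $f=K*\beta$ almost everywhere.

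In particular, every member of $\mathcal G_K$ has such a representation. If $q$ is finite, then $g\in\mathcal G_K$, so $\phi_t(g)\in\mathcal G_K$ by Proposition 2.1. Integration gives the mass bound, and continuity gives equality everywhere. If $q$ is a bounded function, restrict it to growing balls and take the limit as above. ∎

**Lemma C.2.** *The kernel satisfies* (F), *with $C\le54$.*

*Proof.* Let $f=K*\beta$ be almost periodic, with $\beta\ge0$ translation bounded. Over balls of growing radius, the average of $fe^{-i\zeta\cdot x}$ equals $\widehat K(\zeta)$ times the average of $e^{-i\zeta\cdot x}\beta(dx)$, up to $o(1)$. The Fourier–Bohr coefficients of $f$ therefore satisfy $|f_\zeta|\le\widehat K(\zeta)f_0$.

Apply this to $f=\phi_1(K*q)$ with $q=2-\cos(\xi\cdot x)-\cos(\eta\cdot x)$. We have $f_0\le1$ and

$$1-f=\sum_{n\ge0}3^{-n-1}\big(\widehat K(\xi)\cos(\xi\cdot x)+\widehat K(\eta)\cos(\eta\cdot x)\big)^n.$$

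All Fourier coefficients on the right are nonnegative. If $\xi+\eta\ne0$, the term $n=2$ gives

$$\widehat K(\xi)\widehat K(\eta)/54\le|f_{\xi+\eta}|\le\widehat K(\xi+\eta).$$

The outer inequality is trivial if $\xi+\eta=0$. Since $\widehat K$ is positive near the origin, it is positive everywhere, and $C\le54$.

Define a product on $\mathcal B$ by

$$(q\circ q')(x)=\iint C(\xi,\eta)e^{i(\xi+\eta)\cdot x}\mu_q(d\xi)\,\mu_{q'}(d\eta).$$

Then $\|q\circ q'\|\le54\|q\|\|q'\|$ and $K*(q\circ q')=(K*q)(K*q')$. The product is commutative and associative, has unit $1$, and preserves real functions. For small $t$,

$$q_t=\sum_{n\ge1}(-t)^{n-1}q^{\circ n}\quad\text{converges in }\mathcal B,\qquad K*q_t=\phi_t(K*q).\tag{4}$$

By Wiener's theorem, convolution with an integrable function whose Fourier transform never vanishes is injective on $L^\infty$ (Rudin, 1991, Chapter 9). For $q\ge0$, apply this to $\varphi*(q_t-\beta_t)$, with $\varphi\in C_c$ and $\beta_t$ from Lemma C.1. It follows that $q_t\ge0$. If $q(0)=0$, then $0\le q_t(0)=-t(q\circ q)(0)+O(t^2)$, which is (3). ∎

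We record two consequences. Suppose that $q,q'\in\mathcal B$ are nonnegative and vanish at $x$. Applying (3) to a translate of $q+bq'$, for all $b\ge0$, gives

$$(q\circ q')(x)\le|(q\circ q)(x)|^{1/2}\,|(q'\circ q')(x)|^{1/2}.\tag{5}$$

For real $V\in C_c^\infty$, the Fourier transform of $V\circ V$ is the continuous integrable function $\widehat{(K*V)^2}/\widehat K$. Hence

$$\lim_{\delta\downarrow0}\int(V\circ V)(x)\,e^{-\delta|x|^2}dx=\int(K*V)^2\ge0.\tag{6}$$

**Lemma C.3.** *The function $\Psi(\xi)=(2\pi)^{-d}\int C(\eta,\xi-\eta)\,d\eta$ is continuous and is $o(|\xi|^2)$ at infinity.*

*Proof.* We have $\Psi=\widehat{K^2}/\widehat K$, which is continuous. Write $\phi_t(K)=K*\beta_t$, where $\beta_t$ has mass at most one. Since $(K-\phi_t(K))/t\to K^2$ in $L^1$, we get $\Psi=\lim_{t\downarrow0}(1-\widehat\beta_t)/t$.

Thus $\Psi$ is real, continuous and negative definite. The Lévy–Khintchine formula (Berg & Forst, 1975) gives

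$$\Psi(\xi)=\Psi(0)+\xi^\top\Sigma\xi+\int(1-\cos(\xi\cdot x))\,N(dx),$$

with $\Sigma\succeq0$, $N\ge0$ and $\int\min(1,|x|^2)\,dN<\infty$. The integral is $o(|\xi|^2)$ by dominated convergence, so it suffices to show that $\Sigma=0$. Suppose otherwise. After a rotation, $\Psi(\xi)\ge c\,\xi_1^2$ for some $c>0$.

Let $F=(2\pi)^{-d}\widehat K$, so that $F*F=\Psi F$. Put

$$k(\lambda)=\int e^{\lambda\xi_1}F(\xi)\,d\xi,\qquad\lambda_0=\sup\{\lambda:k(\lambda)<\infty\}\ge0.$$

We derive incompatible bounds on $k$ near $\lambda_0$.

*Lower bound.* We use a truncated exponential, as in Foss & Korshunov (2007). Suppose that $\lambda_0<\infty$. Fix $\lambda\ge0$ with $k(\lambda)<\infty$, and fix $s>\lambda_0-\lambda$. The weight

$$W_L(\xi)=\exp\big(\lambda\xi_1+s\min(|\xi_1|,L)\big)$$

is submultiplicative. The integral $M_L=\int W_LF$ increases continuously from $k(\lambda)$ to infinity with $L$, and

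$$M_L^2\ge\int W_L\,(F*F)\ge\frac c{s^2}\int_{|\xi_1|\ge1/s}W_LF\ge\frac c{s^2}\big(M_L-e\,k(\lambda)\big).$$

Choose $L$ with $M_L=3k(\lambda)$, and then let $s\downarrow\lambda_0-\lambda$. This gives

$$(\lambda_0-\lambda)^2\,k(\lambda)\ge c(3-e)/9.\tag{7}$$

Taking $\lambda=0$ shows that $\lambda_0>0$.

*Upper bound.* For every finite measure $\beta$, the function $u\mapsto(K*\beta)(ue_1)$ extends holomorphically to the strip $|\operatorname{Im}u|<\lambda_0$. Let $\kappa$ be the extension of $K(ue_1)$. For real $a$, take $g=K(\cdot-ae_1)+K(\cdot+ae_1)$.

By Lemma C.1, $(1+tg)(K*\beta)=g$ for a finite measure $\beta$ depending on $t$. This identity persists in the strip, so $g\ne-1/t$ there for every $t>0$. But $g(iye_1)=2\operatorname{Re}\kappa(a+iy)$ is real. Therefore $\operatorname{Re}\kappa\ge0$ throughout the strip.

If $\lambda_0=\infty$, then $\kappa$ is constant by Liouville's theorem, which is impossible. Otherwise, Harnack's inequality in the disc $|u|<\lambda_0$ gives

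$$k(\lambda)=\kappa(i\lambda)\le\frac{2\lambda_0K(0)}{\lambda_0-\lambda}.$$

This contradicts (7) as $\lambda\uparrow\lambda_0$. ∎

Write $\psi=-\log\widehat K$ and $\Delta_\omega(\xi)=\psi(\xi+\omega)-\psi(\xi)$. Then

$$C(\omega,\xi)=\widehat K(\omega)e^{\Delta_\omega(\xi)},\qquad|\Delta_\omega|\le\psi(\omega)+\log54.\tag{8}$$

For a function $V$, write $V_R=V(R\,\cdot)$. Let $\chi(x)=e^{-|x|^2/2}$, so that $\mu_{\chi_R}=\mathcal N(0,R^2I_d)$.

**Lemma C.4.** *Let $d\ge2$ and $R\to\infty$. Then $C(R\zeta,R\zeta')\to0$ in $L^1_{\rm loc}(\mathbb R^{2d})$. For each $\omega$, $C(\omega,R\zeta)\to\widehat K(\omega)$ in $L^2_{\rm loc}(\mathbb R^d)$.*

*Proof.* The first claim follows from Lemma C.3 and $d\ge2$, since

$$\iint_{|\zeta+\zeta'|\le L}C(R\zeta,R\zeta')\,d\zeta\,d\zeta'=(2\pi)^dR^{-d}\int_{|\zeta|\le L}\Psi(R\zeta)\,d\zeta\to0.$$

Fix a nonnegative $V\in C_c^\infty$. The first claim and the bound on $C$ give $\|V_R\circ V_R\|_\infty\to0$. By (3), $V_R\circ V_R\le0$ outside $\operatorname{supp}V_R$, a set of volume $O(R^{-d})$. Its positive part therefore has integral $o(R^{-d})$. By (6), so does its negative part. Thus

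$$\|V_R\circ V_R\|_1=o(R^{-d}).\tag{9}$$

For $q\in\mathcal B$, put $S_q(\xi)=\int C(\eta,\xi)\,\mu_q(d\eta)$, and let $S_q(D)$ be the Fourier multiplier with this symbol. Then

$$\big(q(\cdot-x)\circ V_R\big)(x)=S_q(D)V_R(x).$$

Let $p$ be $\cos(\omega\cdot x)$ or $\sin(\omega\cdot x)$. The functions $(1-\chi_R)(1\pm p)$ are nonnegative, vanish at the origin, and have norm at most $4$. Apply (5) to their translates and to $V_R$. Since $S_1=1$, we obtain, outside $\operatorname{supp}V_R$,

$$|S_p(D)V_R|\le\sum_\pm\big|S_{\chi_R(1\pm p)}(D)V_R\big|+4\sqrt{54}\,|V_R\circ V_R|^{1/2}.$$

If $Z$ is standard normal, then

$$|S_{\chi_R(1\pm p)}(R\zeta)|\le\sum_{j=-1}^1\mathbb E\,C(RZ+j\omega,R\zeta).$$

This is bounded, and it tends to zero in $L^1_{\rm loc}$ by the first claim. By Plancherel's theorem and (9), our bound on $|S_p(D)V_R|$ has $L^2$ norm $o(R^{-d/2})$. Combine the two choices of $p$ and rescale. With $m_R(\zeta)=C(\omega,R\zeta)$, we get

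$$\|m_R(D)V\|_{L^2(\mathbb R^d\setminus\operatorname{supp}V)}\to0.\tag{10}$$

Pass to any subsequence along which $m_R$ has a weak-$*$ limit $m$ in $L^\infty$. By (10), $m(D)V$ is supported in $\operatorname{supp}V$ for every such $V$. Letting $V$ shrink to a point mass shows that the inverse Fourier transform of $m$ is supported at the origin. So $m$ is a bounded polynomial, and hence a constant.

The functions $m_R(D)V$ are bounded in $H^1$. Rellich's theorem and (10) show that they converge to $mV$ in $L^2$. Choosing $V$ with $\widehat V\ne0$ on a given closed ball gives $m_R\to m$ in $L^2_{\rm loc}$.

By (8), $\Delta_\omega(R\,\cdot)$ then converges to a constant in $L^2_{\rm loc}$. This constant is zero, because $\Delta_\omega(-\xi-\omega)=-\Delta_\omega(\xi)$. Thus $m=\widehat K(\omega)$ along every such subsequence. ∎

### C.2 Proof of the Main Theorem

Suppose that $d\ge2$. We first extend (3) to functions that need not vanish at the origin. Let $q\in\mathcal B$ be nonnegative. Continuity of translation in $L^1$ gives $\|q\chi_R-q(0)\chi_R\|\to0$. Lemma C.4 gives

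$$(\chi_R\circ\chi_R)(0)\to0,\qquad(q\circ\chi_R)(0)\to\int\widehat K\,d\mu_q=(K*q)(0).$$

Applying (3) to $q(1-\chi_R)$ and letting $R\to\infty$, we find $(q\circ q)(0)\le2q(0)(K*q)(0)$. Define

$$\Gamma(q,q')=q\,(K*q')+q'\,(K*q)-q\circ q'.$$

By translation,

$$\Gamma(q,q)\ge0\ \text{ everywhere, for every nonnegative }q\in\mathcal B.\tag{11}$$

This has the form of the pointwise inequality of Córdoba & Córdoba (2003), with deconvolution in place of the fractional Laplacian.

Let $V\in C_c^\infty$ be a probability density. By (6) and (11),

$$\int\Gamma(V,V)\le2\int V\,(K*V)\le2K(0).$$

Let $p$ be as in Lemma C.4, and apply (11) to $1\pm p+bV$ for all $b\ge0$. Since $\Gamma(1,V)=K*V$, we get

$$|\Gamma(p,V)|\le K*V+c\,\Gamma(V,V)^{1/2}$$

with an absolute constant $c$. Hence $\|\Gamma(e^{i\omega\cdot x},V)\|_2$ is bounded uniformly in $V$.

The Fourier transform of $\Gamma(e^{i\omega\cdot x},V)$, evaluated at $\xi+\omega$, is

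$$\widehat V(\xi)\big(\widehat K(\xi)+\widehat K(\omega)-C(\omega,\xi)\big).$$

Let $V$ shrink to a point mass and use Fatou's lemma. Since $\widehat K\in L^2$, it follows that $C(\omega,\cdot)-\widehat K(\omega)\in L^2$. By (8),

$$\Delta_\omega\in L^2(\mathbb R^d)\quad\text{for every }\omega.$$

Set $\widetilde\psi(\xi)=\int_{[0,1]^d}\psi(\xi+\omega)\,d\omega$. By (8), $\widetilde\psi-\psi$ is bounded. Each $\partial_j\widetilde\psi$ is an average of translates of $\Delta_{e_j}$, so $\nabla\widetilde\psi\in L^2$.

The mean $u(\rho)$ of $\widetilde\psi$ over the sphere of radius $\rho$ therefore satisfies $\int_1^\infty u'(\rho)^2\rho^{d-1}d\rho<\infty$. As $d\ge2$, Cauchy–Schwarz gives $u(\rho)=O(\sqrt{\log\rho})$. By Jensen's inequality, for some $c'>0$,

$$\int\widehat K=\int e^{-\psi}\ge c'\int_1^\infty e^{-u(\rho)}\rho^{d-1}d\rho=\infty.$$

This contradicts $\int\widehat K=(2\pi)^dK(0)<\infty$. ∎

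## D Proof of Theorem 3.2

**Part (a).** Necessity is Lemma C.2. Suppose that (F) holds, with $C\le c_0$, and define $\circ$ as in that lemma.

We first prove invariance for short times. Let $q\ge0$ with $q,\widehat q\in L^1$. For $0\le t\le(2c_0\|q\|)^{-1}$, the series (4) converges, lies in $C_0(\mathbb R)$, and solves $\dot q_t=-q_t\circ q_t$. The function $m(t)=\inf q_t\le0$ is Lipschitz, with $m(0)=0$.

If $m(t)<0$, the infimum is attained at some $x$. Applying (3) to a translate of $q_t-m(t)$ gives $(q_t\circ q_t)(x)\le m(t)^2$. If $m$ is also differentiable at $t$, then $m'(t)=\dot q_t(x)\ge-m(t)^2$. Gronwall's inequality forces $m\equiv0$. Thus $q_t\ge0$ and $\int q_t=\int\phi_t(K*q)\le\int q$.

To reach all times, we alternate the flow with smoothing. Fix $t>0$ and $g=K*q$, with $q\in C_c^\infty$ nonnegative and nonzero. Put $\tau=t/n$ and $\delta=2c_0\tau\int q$. Let $G_\delta$ be the centered normal density with standard deviation $\delta$, and define

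$$g_0=g,\qquad g_{j+1}=\phi_\tau(G_\delta*g_j).$$

Since $d=1$, we have $\|G_\delta*q'\|\le\delta^{-1}\int q'$ for every integrable $q'\ge0$. The short-time result therefore applies at every step. Each $g_j$ equals $K*q^{(j)}$, with $q^{(j)}\ge0$ and $\int q^{(j)}\le\int q$.

Both $\phi_\tau$ and convolution with $G_\delta$ are nonexpansive on nonnegative functions in the supremum norm. The functions $\phi_u(g)$, $0\le u\le t$, have uniformly bounded second derivatives, so each smoothing step adds an error $O(\delta^2)$. Hence

$$\|g_n-\phi_t(g)\|_\infty=O(n\delta^2)=O(1/n),$$

and $\phi_t(g)\in\mathcal G_K$. Such functions $g$ are dense in $\mathcal G_K$, so Proposition 2.1 applies.

**Part (b).** Put $a=1/\widehat K\ge1$ and $q_\omega=1-\cos\omega x$. Direct calculation gives

$$B(\omega,\omega'):=(q_\omega\circ q_{\omega'})(0)=\frac{a(\omega+\omega')+a(\omega-\omega')}{2a(\omega)a(\omega')}-1.$$

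By (3), $a(2\omega)\le2a(\omega)^2-1$. Writing $a=\cosh v$ with $v\ge0$, this says that $v(2\omega)\le2v(\omega)$. Since $v(\omega)\sim s|\omega|$ at the origin,

$$v(\omega)\le\lim_n2^nv(2^{-n}\omega)=s|\omega|.$$

This proves the first inequality. If the fourth moment is finite, comparison with $\operatorname{sech}u=1-u^2/2+5u^4/24+o(u^4)$ proves the second.

Suppose that the fourth moment equals $5s^4$. Then $a(\delta)=\cosh(s\delta)+o(\delta^4)$, and

$$B(\delta,\delta)=o(\delta^4),\qquad B(\delta,\omega)=\frac{\delta^2}2\Big(\frac{a''(\omega)}{a(\omega)}-s^2\Big)+o(\delta^2).$$

Because $1-\cos nu\le n^2(1-\cos u)$, the function $n^2q_{\omega/n}+bq_\omega$ is nonnegative for $|b|\le1$. Apply (3) and let $n\to\infty$ to obtain

$$b\,\omega^2\Big(\frac{a''(\omega)}{a(\omega)}-s^2\Big)+b^2B(\omega,\omega)\le0\qquad(|b|\le1).$$

The coefficient of $b$ must vanish. Thus $a''=s^2a$, and $a(\omega)=\cosh(s\omega)$. Conversely, this kernel has fourth moment $5s^4$, and it satisfies (F) by the calculation in Section 4. ∎

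## E Proof of Theorem 3.3

**Reduction to a flat source.** Let $p$ be the source density, and put

$$g_0=\sqrt{(1-\varepsilon)r},\qquad A=\Big(\frac{\varepsilon}{p(z)h^d}\Big)^{1/2}.$$

Then $g_0\in\mathcal M_h$ for all $h\le h_0$. Write $f(y)=g(z+hy)/A$ and $f_0(y)=g_0(z+hy)/A$. The contaminated criterion equals $2\mathbb E_{P_S}[g_0]+(\varepsilon/A)E_h(f)$, where

$$E_h(f)=\int\frac{(f-f_0)^2}{f}\,\frac{p(z+hy)}{p(z)}\,dy+\mathbb E\frac1{f(Y)},\qquad f\in\mathcal M_1.$$

Define $E_0(f)=\int f+\mathbb E[1/f(Y)]$. Testing with $f_0+f$ shows that $\limsup_{h\to0}\inf E_h\le\inf E_0$.

For $f\in\mathcal M_1$, the function $f(y)e^{|y-y_0|^2/2}$ is convex. So $f(y_0)$ is at most $e^{1/2}$ times the average of $f$ on the unit ball about $y_0$. Also $f\le(f-f_0)^2/f+2f_0$. For every compact $S$, a bound on $E_h(f)$ therefore gives

$$f(y)\le c_S\quad\text{whenever }z+hy\in S,\tag{12}$$

uniformly in $h\le h_0$.

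Locally bounded sequences in $\mathcal M_1$ have locally uniformly convergent subsequences, with limits in $\mathcal M_1\cup\{0\}$. Indeed, the functions $f(y)e^{|y|^2/2}$ are Laplace transforms of positive measures with uniformly bounded exponential moments of every order. With Fatou's lemma, this proves that minimizers $f_h$ exist.

It also shows that, along a subsequence, $f_h\to f_*$ locally uniformly, where $f_*$ minimizes $E_0$ and $E_h(f_h)\to E_0(f_*)$. Consequently, the part of the integral in $E_h(f_h)$ over $|y|>L$ tends to $\int_{|y|>L}f_*$. Changing variables and using (12), we get

$$\int_{|x-z|\le Lh}g_h^2\,dP_S\to\varepsilon\int_{|y|\le L}f_*^2,$$

$$\limsup_h\int_{S\cap\{|x-z|>Lh\}}(g_h-g_0)^2\,dP_S\le\varepsilon c_S\int_{|y|>L}f_* .$$

Letting $L\to\infty$ proves vague convergence, with $\theta=\int f_*^2$.

**Optimality conditions.** Write $f_*=\gamma*\beta$, and let $\nu$ be $f_*^{-2}$ times the law of $Y$. Thus $\int f_*^2\,d\nu=1$. Perturbing $f_*$ by an added kernel, and by a change of scale, gives

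$$\gamma*\nu\le1\ \text{ everywhere},\qquad\gamma*\nu=1\quad\beta\text{-almost everywhere}.\tag{13}$$

These conditions parallel those of Lindsay (1983) for mixture likelihoods. They are also sufficient, because they imply, for $f=\gamma*\beta'$,

$$E_0(f)-E_0(f_*)=\int(1-\gamma*\nu)\,d\beta'+\int\frac{(f-f_*)^2}{f}\,d\nu.\tag{14}$$

**Bounds on $\theta$.** Let $\gamma_v$ be the density of $\mathcal N(0,vI_d)$. Then $\theta=\iint\gamma_2(c-c')\,\beta(dc)\beta(dc')$. With $m=(c+c')/2$,

$$\gamma(y-c)\gamma(y-c')=\gamma_2(c-c')\,\gamma_{1/2}(y-m)\le2^{d/2}\gamma_2(c-c')\,\gamma(y-m).$$

Integrating against $\nu\otimes\beta\otimes\beta$ and using (13) gives $1\le2^{d/2}\theta$. The pointwise inequality is strict unless $y=m$, so equality forces $Y$ to be constant.

For $\beta$-almost every $c$, the function $\gamma*\nu$ attains its maximum value one at $c$. The first- and second-order conditions show that $\gamma(y-c)\nu(dy)$ is a probability measure with mean $c$ and covariance at most $I_d$. By Jensen's inequality,

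$$\int\gamma(y-c')\gamma(y-c)\,\nu(dy)\ge e^{-d/2}\gamma(c-c').$$

Integrating in $c$ and $c'$, and using $\widehat\gamma\ge\widehat\gamma_2$, gives $1\ge e^{-d/2}\theta$.

**The two exact values.** If $Y$ is constant, we may take $Y=0$. The function $f_*=(2\pi)^{d/4}\gamma$ gives $\gamma*\nu(c)=e^{-|c|^2/2}$. If $Y$ is uniform on $\{-1,1\}^d$, the function $f_*=(2\pi e)^{d/4}\gamma$ gives

$$\gamma*\nu(c)=\prod_{j=1}^de^{-c_j^2/2}\cosh c_j.$$

In both cases $\gamma*\nu\le1$, with equality only at $c=0$. By (14), these functions are the unique minimizers. Since $\int\gamma^2=(4\pi)^{-d/2}$, they give $\theta=2^{-d/2}$ and $\theta=(e/2)^{d/2}$, respectively. ∎

## F Proof of Proposition 3.1

The nonzero members of $\mathcal L_h$ are the positive functions whose logarithm is $1/h$-Lipschitz. A minimizer $g$ exists by the Arzelà–Ascoli theorem. These functions are closed under reciprocals and under addition of positive constants. Proposition 2.1 therefore gives $\mathbb E_{P_S}[g^2]\le1$.

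With $g_0=\sqrt{(1-\varepsilon)r}$, the contaminated criterion is

$$\mathbb E_{P_S}[g+g_0^2/g]+\varepsilon\,\mathbb E_Q[1/g].$$

Replacing $g$ by $\max(g,g_0)\in\mathcal L_h$ strictly lowers it unless $g\ge g_0$ holds $P_S$-almost surely. Hence $\varepsilon Q'=(g^2-g_0^2)P_S$ is a positive measure of mass at most $\varepsilon$.

Under covariate shift, the weighted source risk is therefore $1-\varepsilon$ times the target risk, plus a term in $[0,\varepsilon\theta]$. This gives the excess-risk bound.

Finally, let $Q=\delta_z$. Put $k(x)=e^{-|x-z|/h}$ and $b=g(z)\ge g_0(z)$. Then $g\ge\max(g_0,bk)$ almost surely, and the two functions agree at $z$. By optimality they are equal almost surely.

The derivative of the criterion at $\max(g_0,bk)$ with respect to $b$ is

$$\int\Big(k-\frac{g_0^2}{b^2k}\Big)_+dP_S-\frac{\varepsilon}{b^2}.$$

It is negative at $b=g_0(z)$, so it vanishes at the optimum. Thus

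$$\varepsilon=b^2\int\Big(k-\frac{g_0^2}{b^2k}\Big)_+dP_S,\qquad\varepsilon\theta=b^2\int\Big(k^2-\frac{g_0^2}{b^2}\Big)_+dP_S.$$

Since $\int k\,dP_S=O(h^d)$, the first identity forces $b\to\infty$ as $h\to0$. Substituting $x=z+hy$ and using dominated convergence gives

$$\theta\to\frac{\int e^{-2|y|}\,dy}{\int e^{-|y|}\,dy}=2^{-d}.\qquad∎$$
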